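\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\pf}{\mathcal{P}_{\mathrm{f}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bind}{\mathbin{>\!\!\!>\!\!=}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\tst}{\mathsf{if}}
\newcommand{\eq}{\mathsf{eq}}
\newcommand{\cs}{\mathsf{case}}
\newcommand{\maj}{\mathrm{maj}}

\title{Monad structures on nondeterministic selection functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

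\begin{document}
\maketitle

\begin{abstract}
Escard\'o and Oliva turn each semilattice on a set $R$ of outcomes into a monad
structure on the nondeterministic selection functions $(X\to R)\to\pf X$, and
Bolt, Hedges and Zahn studied what the resulting product computes in sequential
games. We ask whether there are other monad structures. Suppose that the product
returns the subgame perfect plays of a two-round game whenever both players are
deterministic and whenever both are constant. We prove that for finite $R$ the
monad is then isomorphic to one given by a semilattice, which is unique up to
isomorphism, and that for every infinite $R$ this fails. If the product is also
correct whenever the second player alone is deterministic, then for any $R$ the
structure is equal, on finite sets, to the one given by a unique semilattice. We
also show that for $n\geq4$ no monad structure over $\R^n$ computes the subgame
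perfect plays of all classical $n$-round games. In contrast, each finite stage of
the iterated removal of strictly dominated moves is computed by a monad structure
over a suitable set of outcomes.
\end{abstract}

\section{Introduction}

A nondeterministic selection function describes a player. It takes a context
$k:X\to R$, which says what outcome each move leads to, and returns a finite
nonempty set of acceptable moves. The set of these functions is
\[ \J^{\pf}_R X=(X\to R)\to\pf X, \]
and the basic example is $\arg\max$. The single-valued ones form the selection
monad $\J_R$ of Escard\'o and Oliva, whose product performs backward induction
\cite{EO10}. To compose multi-valued ones, a player needs some way to treat the
\emph{set} of outcomes that may follow a move. The known solution is to take the
join of that set in a semilattice structure on $R$, and this makes $\J^{\pf}_R$ a
monad \cite{EO17} (see \cite{Hedges} for an earlier special case). Bolt, Hedges
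and Zahn \cite{BHZ} examined the resulting products as solution concepts. They
found that these products do not in general return the set of subgame perfect
plays, and that for suitable players they carry out a sequential form of the
iterated removal of strictly dominated strategies.

The semilattice, however, is not part of the game, and the functor $\J^{\pf}_R$
does not mention it. One may therefore suspect that it is an artefact of one
construction, and that another bind operator on the same functor would be as
reasonable and might compute more. Does every reasonable monad structure on
$\J^{\pf}_R$ come from a semilattice?

We take `reasonable' to mean that the product returns the subgame perfect plays
of two-round games in two extreme cases: when both players are deterministic, and
when both ignore the outcome. We assume nothing else about bind. In particular it
need not be definable by a program or uniform in $R$. The answer depends on the
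size of $R$.
\begin{itemize}
\item If $R$ is finite, every such structure is isomorphic to one given by a
semilattice, and the semilattice is unique up to isomorphism
(Theorem~\ref{thm:finite} and Proposition~\ref{prop:iso}).
\item If $R$ is infinite, some such structure is not isomorphic to any given by a
semilattice (Theorem~\ref{thm:infinite}).
\item For arbitrary $R$, it suffices to ask in addition for the right answer when
only the second player is deterministic. The structure is then \emph{equal}, on
finite sets of moves, to the one given by a unique semilattice
(Theorem~\ref{thm:local}).
\end{itemize}

We then drop these requirements and return to the two solution concepts of
\cite{BHZ}. Their negative result turns out not to depend on the construction:
for $n\geq4$, no monad structure at all on $\J^{\pf}_{\R^n}$ computes the subgame
perfect plays of all classical $n$-round games. Their positive result can be
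refined: for each $m\geq1$ there is a monad structure, over $R=\pf(\R^n)^m$, whose
product performs exactly $m$ stages of removal.

Earlier work takes the monad structure as given. The closest is that of Abadi and
Plotkin \cite{AP}, who study the algebraic operations and equations of selection
monads with an auxiliary effect. They show that these operations act context by
context, a property that we call locality and use for a converse. We know of no
previous converse to the construction of \cite{EO17}. The corresponding question
for lists was studied by McDermott, Pir\'og and Uustalu \cite{MPU}, and
uniqueness of distributive laws over the powerset monad by Goncharov et al.\
\cite{GHNSW}. Two of our tools are borrowed. Splitting a set into factors by
if-then-else operations is classical universal algebra \cite{Bergman}, and
constraining an unknown multiplication by merging and permuting variables is the
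method of no-go theorems such as \cite{KS}.

\textbf{Outline.} Section~2 fixes definitions. Section~3 introduces the conditions
on a monad structure and proves the characterisation that holds for all $R$.
Section~4 proves the dichotomy between finite and infinite $R$. Section~5 treats
subgame perfection and Section~6 strict dominance. The proofs of the new
propositions are in the appendix.

\section{Preliminaries}

We work with sets and use the axiom of choice. The set $R$ is nonempty, $\pf$ is
the finite \emph{nonempty} powerset, and $g[A]$ is the image of $A$ under $g$.
Sets of moves $X,Y,Z$ are finite and nonempty unless we say otherwise.

\subsection{Selection functions and monad structures}

We abbreviate $\J^{\pf}_R$ to $F$. It acts on $g:X\to Y$ by
$Fg(\phi)(k)=g[\phi(k\circ g)]$. A selection function is \emph{deterministic} if
all its values are singletons. The \emph{constant} selection functions are
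$u_A=\lambda k.A$ for $A\in\pf X$.

\begin{definition}
A \emph{monad structure} on $F$ consists of maps $\eta:X\to FX$ and
$\bind:FX\times(X\to FY)\to FY$, for all finite nonempty $X$ and $Y$, that satisfy
the three monad laws and $\phi\bind(\eta\circ g)=Fg(\phi)$. An \emph{isomorphism}
of monad structures is a natural bijection $F\to F$ that preserves $\eta$ and
$\bind$. The \emph{product} of $\eps\in FX$ and $\delta\in FY$ is
\[ \eps\otimes\delta=\eps\bind\lambda x.\big(\delta\bind\lambda y.\eta(x,y)\big). \]
\end{definition}

Every monad on the category of sets with functor $F$ restricts to a monad
structure in this sense, and finite games see only the restriction. The monad laws
make the product natural and associative. Since $F1$ has one element, the unit has
to be $\eta(x)=u_{\{x\}}$.

We use the following result of Escard\'o and Oliva \cite{EO17}. If $T$ is a monad
on sets and $\alpha:TR\to R$ is a $T$-algebra, then $\J^T_RX=(X\to R)\to TX$ is a
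monad, with
\[ (\phi\bind f)(k)=\phi(h)\bind^T\lambda x.f(x)(k),
\qquad h(x)=\alpha\big(Tk(f(x)(k))\big). \]

\begin{definition}
The \emph{standard} structure of a semilattice $(R,\vee)$ is the case $T=\pf$:
\begin{equation}\label{eq:standard}
(\phi\bind f)(k)=\bigcup_{x\in\phi(h)}f(x)(k),\qquad h(x)=\bigvee k[f(x)(k)].
\end{equation}
\end{definition}

Every $R$ has a semilattice structure, for instance one in which all joins of
distinct elements equal a chosen top element.

\begin{notation}
Given a monad structure, we regard $\phi\in FX$ as an operation on each $FY$, with
arguments indexed by $X$, sending $f$ to $\phi\bind f$. We write $y$ for $\eta(y)$
and call it a \emph{variable}. Bind is then substitution. By associativity, an
equation between composite operations that holds for distinct variables holds for
all arguments. We write $u(\psi_0,\dots,\psi_m)$ for the operation
$u_{\{0,\dots,m\}}$. By functoriality its result depends only on the set of its
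arguments. Finally, $\psi\equiv_k\psi'$ means $\psi(k)=\psi'(k)$.
\end{notation}

We often rename variables along a map $g:Y\to Z$ that \emph{preserves outcomes},
meaning that the contexts under discussion satisfy $l\circ g=k$. Then
$Fg(\psi)(l)=g[\psi(k)]$. In particular an expression never selects a variable
that does not occur in it.

\subsection{Sequential games}

Our games are those of \cite{BHZ}. An $n$-round game has selection functions
$\eps_i\in FX_i$ and an outcome function $q:\prod_iX_i\to R$, and player $i$ moves
once, having seen all earlier moves. A strategy profile is \emph{subgame perfect}
if, after every partial play, the move prescribed for the next player $i$ lies in
$\eps_i(k)$, where $k(x)$ is the outcome of playing $x$ and then following the
profile. For two rounds the set of subgame perfect plays is therefore
\[ \SP(q,\eps,\delta)=\big\{(x,\sigma x)\bigm|\sigma:X\to Y,\
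x\in\eps(\lambda x'.q(x',\sigma x')),\
\sigma x'\in\delta(q(x',-))\text{ for all }x'\big\}. \]
An $n$-round game is \emph{classical} if $R=\R^n$ and $\eps_i(k)$ is the set of
moves that maximise the $i$th coordinate of $k$.

\section{Well-behaved monad structures}

Say that the product is \emph{exact} at $(\eps,\delta)$ if
$(\eps\otimes\delta)(q)=\SP(q,\eps,\delta)$ for all $q$. The obstacle to exactness
identified in \cite{BHZ} is a second player who is indifferent between moves that
matter to the first. Our conditions ask for exactness in cases where this cannot
happen.

\begin{definition}
We consider the following conditions on a monad structure.
\begin{itemize}
\item[(D)] The product is exact whenever $\eps$ and $\delta$ are deterministic.
\item[(C)] The product is exact whenever $\eps$ and $\delta$ are constant.
\item[(L)] The product is exact whenever $\delta$ is deterministic.
\end{itemize}
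A structure satisfying (L) is called \emph{local}.
\end{definition}

Clearly (L) implies (D), and by \eqref{eq:standard} standard structures satisfy
all three conditions. Each condition can be restated in terms of bind.

\begin{proposition}\label{prop:translate}
For every monad structure:
\begin{enumerate}
\item \textup{(D)} holds if and only if deterministic selection functions bind as
they do in $\J_R$.
\item \textup{(C)} holds if and only if
$u_A\bind\lambda x.u_{B_x}=u_{\bigcup_{x\in A}B_x}$ for all $A$ and $B_x$.
\item \textup{(L)} holds if and only if every operation respects every relation
$\equiv_k$.
\end{enumerate}
\end{proposition}

So in a local structure, $(\phi\bind f)(k)$ depends on the later players $f$ only
through what they choose in the actual context $k$. This alone does not produce a
semilattice.

\begin{example}\label{ex:cyclic}
Let $\alpha:\pf R\to R$ satisfy $\alpha(S)\in S$, and suppose that
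$\alpha(S)=\alpha(S')=r$ implies $\alpha(S\cup S')=r$. This is Sen's property
$\gamma$ \cite{Sen}. Put $h(x)=\alpha(k[f(x)(k)])$ and $r=\alpha(h[\phi(h)])$, and
define
\[ (\phi\bind f)(k)=\big\{y\bigm| y\in f(x)(k)\text{ and }h(x)\in\{r,k(y)\}
\text{ for some }x\in\phi(h)\big\}. \]
The image of this set under $k$ is the union of $h[\phi(h)]$ and the sets
$k[f(x)(k)]$ with $x\in\phi(h)$ and $h(x)=r$, so $\alpha$ sends it to $r$. Hence
the two bracketings of a double bind use the same contexts. Consider a chain of
selected moves $x,y,z$ with outcomes $r_1,r_2,r_3$ in these contexts, and put
$r_0=r$. One bracketing keeps the chain when $r_1\in\{r_0,r_2\}$ and
$r_2\in\{r_0,r_3\}$. The other keeps it when $r_2\in\{r_1,r_3\}$ and
$r_1\in\{r_0,r_3\}$. Both conditions say that $r_0,r_1,r_2,r_3$ changes value at
most once. Nothing is discarded when $\phi$ is a variable or when all $f(x)$ are
variables. So this is a monad structure, and it is local.

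If $R$ has three elements $0,1,2$, put $\alpha\{0,1\}=\alpha\{0,1,2\}=0$,
$\alpha\{1,2\}=1$ and $\alpha\{0,2\}=2$. On sets containing other elements, let
$\alpha$ pick the largest of those in some linear order. When $x_i$ has outcome
$i$, the expression $u(u(x_0,x_1),x_2)$ selects $\{x_0,x_2\}$. So (C) fails.
\end{example}

In Section~6 we will see structures satisfying (C) but not (D). Together, (L) and
(C) leave only the choice of a semilattice.

\begin{theorem}\label{thm:local}
For any $R$, a monad structure satisfies \textup{(L)} and \textup{(C)} if and only
if it is the standard structure of a semilattice on $R$. The semilattice is
unique.
\end{theorem}

To find the semilattice we probe a selection function with deterministic tests.
For $r\in R$ and $h:X\to R$, define three selection functions, each of which
selects $b$ in a context $k$ if the stated condition holds and selects $c$
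otherwise:
\[ \tst_r(a;b,c):\ k(a)=r,\qquad
\tst_h(\vec a;b,c):\ k(a_x)=h(x)\text{ for all }x,\qquad
\eq(a,a';b,c):\ k(a)=k(a'). \]
Under (D), an equation between composites of deterministic operations can be
checked on variables, one context at a time, and it then holds for all arguments.
We call such equations \emph{deterministic identities}. For example, $\tst_h$ is
obtained by nesting the tests $\tst_{h(x)}(a_x;-,c)$.

Call a structure \emph{weakly local} if it satisfies (D) and every
\emph{deterministic} operation respects every $\equiv_k$. The next lemma says that
in such a structure a player has to treat each set of outcomes as one outcome.

\begin{lemma}\label{lem:values}
For a weakly local structure there is a unique $\alpha:\pf R\to R$ with the
following properties. Call $v_k(\psi)=\alpha(k[\psi(k)])$ the \emph{value} of
$\psi$ at $k$. Then for all $\phi\in FX$, $f:X\to FY$ and $k:Y\to R$, with
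$h=v_k\circ f$,
\begin{enumerate}
\item[(a)] $\phi\bind f\equiv_k u_{\phi(h)}\bind f$;
\item[(b)] $v_k(\phi\bind f)=v_h(\phi)$, and $\alpha\{r\}=r$ for all $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
\underline{Step 1: each test succeeds or fails outright.} Fix $k:Y\to R$ with
$|Y|\geq2$, and fix $A\in\pf Y$ and $r\in R$. Define
$B*C=\tst_r(u_A;u_B,u_C)(k)$. By weak locality and deterministic identities,
\[ B*B=B,\qquad (B*C)*D=B*D=B*(C*D). \]
These are the laws of a rectangular band. Such an algebra is a product $L\times M$
of a set of rows and a set of columns, with $(l,m)*(l',m')=(l,m')$. Its
subalgebras are subrectangles, and its endomorphisms act on rows and on columns.
We claim that $*$ is a projection.

Choose $y_0\in Y$, let $Z=Y+\{y,y'\}$, and give $y$ and $y'$ the outcome $k(y_0)$.
The same formula makes $\pf Z$ a rectangular band $L\times M$. By naturality,
$\pf W$ is a subalgebra $L_W\times M_W$ whenever $Y\subseteq W\subseteq Z$, and
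outcome-preserving maps $Z\to Z$ that fix $Y$ pointwise act as endomorphisms.

Suppose that there are $l\in L_{Y+y}\setminus L_Y$ and
$m\in M_{Y+y'}\setminus M_Y$. The renaming $y'\mapsto y_0$ fixes $l$ and sends
$L_{Y+y'}$ into $L_Y$, so $l\notin L_{Y+y'}$. Likewise $m\notin M_{Y+y}$. Hence
the subset $(l,m)$ of $Z$ contains both $y$ and $y'$, and is fixed by their
transposition. But the transposition sends $l$ into $L_{Y+y'}$, a contradiction.
So $L_{Y+y}=L_Y$ or $M_{Y+y'}=M_Y$. Thus one of $|L_Y|$ and $|M_Y|$ divides both
$2^{|Y|}-1$ and $2^{|Y|+1}-1$. These numbers are coprime, which proves the claim.

Which projection we get is unchanged by enlarging $Y$. Adjoin two variables $b,c$
with some fixed outcome, and evaluate $\{b\}*\{c\}$. Naturality along
$Y+\{b,c\}\to k[Y]+\{b,c\}\supseteq k[A]+\{b,c\}$ shows that the projection
depends only on $r$ and $S=k[A]$. Say that $S$ \emph{passes} $r$ if it is the
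first projection. By weak locality, for all $\psi,\xi,\xi'$ and $k$,
\begin{equation}\label{eq:test}
\tst_r(\psi;\xi,\xi')\equiv_k
\begin{cases}\xi&\text{if }k[\psi(k)]\text{ passes }r,\\ \xi'&\text{otherwise.}\end{cases}
\end{equation}
(This is trivial when $|Y|=1$.) A singleton $\{s\}$ passes $r$ exactly when $s=r$.

\underline{Step 2: each $S\in\pf R$ passes exactly one $r$.} It passes at most
one, since $\tst_r(a;\tst_s(a;b,c),c)=c$ for $r\neq s$. Suppose that it passes
none. Use the elements of $S$ as variables $\vec s$, let $i:S\to R$ be the
inclusion, and add variables $t,b,c$. We claim that
\begin{equation}\label{eq:diagonal}
\tst_i\big(\vec s;\eq(u_S,t;b,c),c\big)=c.
\end{equation}
At contexts not extending $i$ this follows from \eqref{eq:test}. Let $k$ extend
$i$, and put $r=k(t)$. The deterministic identity
\[ \tst_r(t;\eq(a,t;b,c),c)=\tst_r(t;\tst_r(a;b,c),c) \]
and \eqref{eq:test} give $\eq(u_S,t;b,c)\equiv_k\tst_r(u_S;b,c)\equiv_kc$, which
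proves the claim. Now substitute $u_S$ for $t$ in \eqref{eq:diagonal}. Since
$\eq(a,a;b,c)=b$, we obtain $\tst_i(\vec s;b,c)=c$, which is false.

\underline{Step 3.} Let $\alpha(S)$ be the outcome that $S$ passes. By
\eqref{eq:test}, the equation $\tst_h(\vec x;\phi,u_{\phi(h)})=u_{\phi(h)}$ holds
in $FX$, where $\vec x$ lists the variables of $X$. Binding with $f$ and
evaluating at $k$ gives (a). For (b), put $r=v_h(\phi)$, adjoin variables $b,c$ to
both $X$ and $Y$, and let $f$ fix them. Then $\tst_r(\phi;b,c)(h)=\{b\}$, so (a)
gives $\tst_r(\phi\bind f;b,c)\equiv_kb$. Hence $v_k(\phi\bind f)=r$. Finally,
(a) applied to the operations $\tst_r$ determines $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Assume (L) and (C), and take $\alpha$ from Lemma~\ref{lem:values}. By part (a) of
the lemma and Proposition~\ref{prop:translate},
\[ (\phi\bind f)(k)=\big(u_{\phi(h)}\bind\lambda x.u_{f(x)(k)}\big)(k)
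=\bigcup_{x\in\phi(h)}f(x)(k),\qquad h(x)=\alpha(k[f(x)(k)]). \]
Part (b), applied to constant $\phi$ and $f(x)$, gives
$\alpha(\bigcup_xS_x)=\alpha\{\alpha(S_x)\mid x\in X\}$, and $\alpha\{r\}=r$. So
$\alpha$ is a $\pf$-algebra, that is, the join of a semilattice, and the structure
is standard. Uniqueness follows from that of $\alpha$, and the converse was noted
above.
\end{proof}

\section{Finite and infinite sets of outcomes}

We now assume only (D) in place of (L). The bind operator may then consult later
players about contexts other than the actual one. When $R$ is finite, a
relabelling of selection functions always removes this freedom.

\begin{theorem}\label{thm:finite}
Let $R$ be finite. Every monad structure satisfying \textup{(D)} is isomorphic to
a local one, by an isomorphism that fixes all deterministic and all constant
selection functions. Every monad structure satisfying \textup{(D)} and
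\textup{(C)} is isomorphic in this way to a standard one.
\end{theorem}

We need two auxiliary facts, both valid for any $R$.

\begin{lemma}\label{lem:tested}
Suppose that $\tau\in FY$ is given by an expression in which the variable $a$
occurs only in the position $\tst_r(a;-,-)$. Then $a\notin\tau(k)$ for every $k$.
\end{lemma}

\begin{proof}
Replace $a$ by three variables $a_1,a_2,a_3$, and each $\tst_r(a;-,-)$ by the
deterministic operation that tests whether at least two of them have outcome $r$.
Call the result $\Psi$. Let $g_j$ send $a_j$ to a new variable $a'$ and the other
two to $a$. Then $Fg_j(\Psi)$ is $\tau$, in which $a'$ does not occur. Extend $k$
by giving every new variable the outcome $k(a)$. Then $g_j[\Psi(k)]=\tau(k)$ omits
$a'$, so $a_j\notin\Psi(k)$. This holds for each $j$, so $a\notin\tau(k)$.
\end{proof}

\begin{proposition}\label{prop:weak}
Every weakly local structure is local.
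\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
The set $FY$ is by definition a product over contexts. We use tests to find a
second such decomposition, and then compare the two by counting.

\underline{Step 1: a second decomposition.} Let $\vec y$ list the variables of
$Y$, and put $d_k(\phi,\psi)=\tst_k(\vec y;\phi,\psi)$ for $k:Y\to R$. Let
$\cs\big((\phi_k)_k\big)$ be given by the deterministic operation that reads the
outcomes $k$ of $\vec y$ and selects the argument with index $k$. We have the
deterministic identities
\begin{align*}
d_k(d_k(\phi,\psi),\xi)&=d_k(\phi,\xi),&
d_l(d_k(\phi,\psi),\xi)&=d_l(\psi,\xi)\quad(l\neq k),\\
d_k\big(\cs((\phi_l)_l),\xi\big)&=d_k(\phi_k,\xi),&
\cs\big((d_k(\phi,\xi))_k\big)&=\phi.
\end{align*}
Write $\phi\approx_k\psi$ if $d_k(\phi,\xi)=d_k(\psi,\xi)$ for some $\xi$, or
equivalently, by the first identity, for all $\xi$. Let $G(Y,k)$ be the set of
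equivalence classes $[\phi]_k$. The second line shows that
\begin{equation}\label{eq:decomp}
FY\to\prod_{k:Y\to R}G(Y,k),\qquad\phi\mapsto([\phi]_k)_k
\end{equation}
is a bijection. By the first line, $d_k(\phi,\psi)$ has the $k$th coordinate of
$\phi$ and the other coordinates of $\psi$. Every deterministic operation $\chi$
respects $\approx_k$, because
\[ d_k(\chi(\phi_1,\dots,\phi_m),\xi)=\chi(d_k(\phi_1,\xi),\dots,d_k(\phi_m,\xi)). \]

For $g:Y\to Z$ and $l:Z\to R$, the deterministic identity
$d_l(\tst_{lg}(g\vec y;b,c),c')=d_l(b,c')$ gives
$d_l(Fg(d_{lg}(\phi,\xi)),\xi')=d_l(Fg(\phi),\xi')$. So $[Fg(\phi)]_l$ depends
only on $[\phi]_{lg}$, and $g$ induces maps $G(Y,lg)\to G(Z,l)$.

\underline{Step 2: an additive invariant.} For $a\in Y$ and $\tau\in FY$, let
$N_a(\tau)$ be the number of contexts $l$ with $a\in\tau(l)$. Let
$p:Y+\{a'\}\to Y$ merge $a'$ with $a$. A set in $\pf Y$ has three preimages under
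$p[-]$ if it contains $a$, and one otherwise. Hence
\begin{equation}\label{eq:fibre}
|(Fp)^{-1}(\tau)|=K\cdot3^{N_a(\tau)},
\end{equation}
where the positive constant $K$ counts the choices at contexts not of the form
$lp$. Counting the same fibre with \eqref{eq:decomp} gives
$K'\prod_lw_l([\tau]_l)$, where $K'$ is a constant and $w_l$ gives the fibre sizes
of $G(Y+\{a'\},lp)\to G(Y,l)$. Therefore $N_a(\tau)+N_a(\tau')$ is unchanged when
$\tau$ and $\tau'$ exchange their $k$th coordinates in \eqref{eq:decomp}.

\underline{Step 3: the map $A\mapsto[u_A]_k$ is injective.} Suppose that
$u_A\approx_ku_B$ and $a\in A\setminus B$, and choose $b\in B$. Exchanging the
$k$th coordinates of $d_k(a,b)$ and $u_A$ gives
\[ N_a(d_k(u_A,b))+N_a(d_k(a,u_A))=N_a(d_k(a,b))+N_a(u_A)=1+|R|^{|Y|}. \]
As $N_a$ never exceeds $|R|^{|Y|}$, the function $d_k(u_A,b)$ selects $a$ in some
context. But it equals $d_k(u_B,b)$, which is a nest of tests in which $a$ is only
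tested. This contradicts Lemma~\ref{lem:tested}.

\underline{Step 4: the isomorphism.} Define $\Theta:FY\to FY$ by
$[\Theta\phi]_k=[u_{\phi(k)}]_k$. It is injective by Step~3, and so bijective
because $FY$ is finite. It is natural, since by Step~1
\[ [Fg(\Theta\phi)]_l=[Fg(u_{\phi(lg)})]_l=[u_{g[\phi(lg)]}]_l=[\Theta(Fg(\phi))]_l. \]
It fixes constants. It also fixes each deterministic $\chi$, since
$d_k(\chi,\xi)=d_k(y,\xi)$ is a deterministic identity when $\chi(k)=\{y\}$.

The structure $\phi\bind'f=\Theta^{-1}(\Theta\phi\bind(\Theta\circ f))$ therefore
satisfies (D), and satisfies (C) if $\bind$ does. By Step~3, $\phi\equiv_k\psi$ if
and only if $\Theta\phi\approx_k\Theta\psi$. So $\bind'$ is weakly local by
Step~1. Proposition~\ref{prop:weak} and Theorem~\ref{thm:local} finish the proof.
\end{proof}

The semilattice is an invariant of the monad, and the restriction to finite sets
of moves can be lifted.

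\begin{proposition}\label{prop:iso}
Let $R$ be finite.
\begin{enumerate}
\item Every isomorphism of monad structures fixes the constant selection
functions.
\item Two standard structures are isomorphic if and only if their semilattices
are.
\item A monad on the category of all sets with functor $F$, whose restriction
satisfies \textup{(D)} and \textup{(C)}, is isomorphic on all sets to a standard
one.
\end{enumerate}
\end{proposition}

Thus, for finite $R$, the structures satisfying (D) and (C) correspond up to
isomorphism to the semilattices with $|R|$ elements. Part~1 shows that (C) is
invariant under isomorphism. By Example~\ref{ex:cyclic} it cannot be dropped when
$|R|\geq3$.

The proof of Theorem~\ref{thm:finite} depends on counting, and finiteness is
needed. With infinitely many contexts, a selection function has room to store a
counter.

\begin{theorem}\label{thm:infinite}
For every infinite $R$ there is a monad structure satisfying \textup{(D)} and
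\textup{(C)} that is not isomorphic to any local structure, and hence not to any
standard one.
\end{theorem}

\begin{proof}
\underline{Step 1: a larger monad.} Fix a semilattice on $R$. Let
$TX=\pf(\N\times X)$ be the monad of nondeterministic choices with additive costs.
Forgetting costs and taking joins makes $R$ a $T$-algebra. Call $S\in TY$
\emph{admissible} for $k$ if either its moves have at least two different
outcomes, or all its costs are zero. Let $MY\subseteq\J^T_RY$ consist of the
$\phi$ with $\phi(k)$ admissible for every $k$.

This is a submonad. Indeed, suppose that all moves in $(\phi\bind f)(k)$ have
outcome $c$. Then for each $x$ occurring in $\phi(h)$, the set $f(x)(k)$ has zero
costs and $h(x)=c$. So $\phi(h)$ has zero costs too. The elements of $M$ with zero
costs everywhere form a copy of $F$ with its standard structure.

Let $\phi\in M\{x,y\}$ select both moves, at cost $1$ if their outcomes differ and
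at cost $0$ otherwise. Put $\psi_0=y$ and $\psi_{n+1}=\phi(x,\psi_n)$. If
$k(x)<k(y)$, then $y$ occurs in $\psi_n(k)$ with cost exactly $n$, so the $\psi_n$
are distinct. In a local structure, on the other hand, the sequence $\psi_n(k)$
obtained from any binary $\phi$ is an orbit of a self-map of the three-element set
$\pf\{x,y\}$, so $\psi_2=\psi_8$. It therefore suffices to find a natural
bijection $\Phi:M\to F$ that fixes the deterministic and constant elements of $F$,
and to transport the structure of $M$ along it.

\underline{Step 2: hiding costs in a sequence.} Let $H(Y,k)$ be the set of
sequences $(S_n)_{n\in\Z}$ of sets admissible for $k$, and let $H_0(Y,k)$ consist
of those with zero costs. The \emph{shape} of a sequence is
\[ D=\{(n,m,k(y))\mid(m,y)\in S_n\}\subseteq\Z\times\N\times R. \]
In general, call $D\subseteq\Z\times\N\times R$ a shape if each slice $D_n$ is
finite, and either involves two outcomes or has the form $\{(0,c)\}$. Naturally in
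outcome-preserving maps,
\[ H(Y,k)\cong\coprod_D\ \prod_{(n,m,c)\in D}\pf(k^{-1}(c)), \]
and $H_0$ is the part indexed by zero-cost shapes. Up to natural bijection, the
summand of $D$ depends only on its \emph{profile}, the countably infinite multiset
of third coordinates of its elements.

Call a zero-cost shape \emph{special} if its slices are all singletons or all
equal. Let $\nu$ be the profile of a non-special shape, so that $\nu$ involves at
least two outcomes. We claim that the non-special shapes of profile $\nu$ are
equinumerous with the zero-cost ones among them.
\begin{itemize}
\item Suppose that all but finitely many members of $\nu$ equal one outcome $c$.
Then almost all slices are $\{(0,c)\}$, so there are countably many shapes of
profile $\nu$. We get infinitely many non-special zero-cost shapes by placing one
pair of distinct outcomes at an arbitrary position and singletons elsewhere.
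\item Otherwise, we can remove from $\nu$ infinitely many disjoint pairs of
distinct outcomes, leaving infinitely many members. Place the pairs on any
infinite, co-infinite subset of $\Z$ and the remaining members singly on its
complement. This gives $2^{\aleph_0}$ non-special zero-cost shapes. There are at
most $2^{\aleph_0}$ shapes of profile $\nu$, since all are subsets of one
countable set.
\end{itemize}
Matching summands gives a natural bijection $\beta:H\to H_0$ that fixes every
sequence of special shape.

\underline{Step 3: arranging contexts in sequences.} As $R$ is infinite, it has a
permutation $\rho$ with no finite orbit. Then $\Z$ acts freely, through $\rho$, on
$\pf R$ and on contexts. Choose a set $\mathcal O$ of orbit representatives in
$\pf R$, and an outcome $r_0$. For $\phi\in MY$, let $A_\phi$ be the set of moves
selected at the constant context $r_0$. Each orbit of contexts contains exactly
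one $k$ with $k[A_\phi]\in\mathcal O$, its \emph{base point}. Admissibility is the
same for all contexts in an orbit, so for each base point $k$ we may define
\[ \big((\Phi\phi)(\rho^nk)\big)_{n\in\Z}
=\beta_{(Y,k)}\big((\phi(\rho^nk))_{n\in\Z}\big). \]
On an orbit of constant contexts the shape is special, so $A_{\Phi\phi}=A_\phi$.
Hence the same recipe with $\beta^{-1}$ inverts $\Phi$. For $g:Y\to Z$ we have
$A_{Mg(\phi)}=g[A_\phi]$, so $l$ is a base point for $Mg(\phi)$ exactly when $lg$
is one for $\phi$. Thus $\Phi$ is natural because $\beta$ is. Deterministic and
constant elements give special shapes on every orbit, so $\Phi$ fixes them.
\end{proof}

\section{Relation to subgame perfect Nash equilibria}

Bolt, Hedges and Zahn show that, in a standard structure, a first player for whom
the product is exact against every second player must be constant \cite{BHZ}.
Since nonstandard structures exist, and $\R^n$ is infinite, one could still hope
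that one of them solves classical games. The next theorem excludes this with no
condition on the structure. Its proof uses only that the product is natural,
associative and unital.

\begin{theorem}\label{thm:spe}
Let $n\geq4$ and $R=\R^n$. There is no monad structure on $F$ such that, for every
classical $n$-round game, $(\eps_1\otimes\dots\otimes\eps_n)(q)$ is the set of
subgame perfect plays.
\end{theorem}

\begin{proof}
Suppose that there is one. Players with a single move drop out of both the product
and the game, so the product is also correct for games among the first three or
the first four players. Give these four the moves $\{0,1\}$, put
$E=\eps_1\otimes\eps_2\otimes\eps_3$, and label the plays of the first three in
two ways:
\[ \ell(x_1,x_2,x_3)=\begin{cases}x_2&x_1=0\\x_3&x_1=1\end{cases}
\qquad\qquad
\ell'(x_1,x_2,x_3)=\begin{cases}x_1&x_2=0\\x_3&x_2=1.\end{cases} \]

We claim that $F\ell(E)=F\ell'(E)$. Fix $k:\{0,1\}\to R$ and a label $j$, and let
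$s_i$ be the truth value of `player $i$ weakly prefers $k(j)$ to $k(1-j)$'. Say
that a subgame \emph{yields} $j$ if one of its subgame perfect plays has label
$j$. If $s_i$ is true, a node of player $i$ yields $j$ exactly when some child
does. If $s_i$ is false, it yields $j$ exactly when both children do. So the truth
value at the node is the majority of $s_i$ and the values at its two children. At
the root this gives $\maj(s_1,s_2,s_3)$ for the outcome function $k\ell$, and
$\maj(s_1,s_2\wedge s_3,s_2\vee s_3)$ for $k\ell'$. These are equal, which proves
the claim.

By naturality,
$F(\ell\times1)(E\otimes\eps_4)=F(\ell'\times1)(E\otimes\eps_4)$. So for every
$p:\{0,1\}^2\to R$, the games $p\circ(\ell\times1)$ and $p\circ(\ell'\times1)$
have the same subgame perfect outcomes. Let all players other than $2$ and $3$
always receive $0$, and let the payoffs of players $2$ and $3$ be
\[ p(0,0)=a=(0,1),\qquad p(0,1)=b=(0,0),\qquad p(1,0)=p(1,1)=c=(1,1). \]
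In the first game player $2$ can force $c$ after $x_1=0$, and player $3$ can force
$c$ after $x_1=1$. So $b$ is not a subgame perfect outcome.

In the second game let player $1$ choose $0$. After $(0,0)$ let player $4$ always
choose $b$. After $(0,1)$ let player $4$ choose $a$ when she can, and let player
$3$, who is indifferent between $a$ and $c$, choose $0$. Player $2$ is now
indifferent between $b$ and $a$, and may choose $0$. Together with any subgame
perfect profile after $x_1=1$, this is a subgame perfect profile with outcome $b$,
a contradiction.
\end{proof}

\section{Relation to strictly dominated strategies}

Finally we give structures that satisfy (C) and have a game-theoretic meaning of
their own. They compute the finite stages of the removal process whose end result
is computed in \cite{BHZ}.

For $k:X_i\to\pf(\R^n)$, the strict dominance selection function $\eps^s_i$ of
\cite{BHZ} rejects a move $x$ exactly when, for some $x'$, every vector in $k(x')$
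pays player $i$ more than every vector in $k(x)$. In particular it accepts all
moves when $k$ is constant.

\begin{definition}
Let $q:\prod_iX_i\to\R^n$. For each partial play $p$ after which player $i$ moves,
define the set $S_j(p)$ of moves \emph{surviving $j$ stages} by
\[ S_0(p)=X_i,\qquad S_{j+1}(p)=\eps^s_i\big(\lambda x.\,q[C_j(p,x)]\big). \]
Here $C_j(p)$ is the set of plays that extend $p$ using only moves that survive
$j$ stages.
\end{definition}

A rejected move remains rejected when the sets being compared shrink, so
$S_{j+1}(p)\subseteq S_j(p)$ by induction. The first stage compares the best case
after one move with the worst case after another, as in Li's obvious dominance
\cite{Li}. The sets of player $i$ no longer change after stage $n-i+1$, so
$C_n()$ is the standard product of the $\eps^s_i$ at the context
$x\mapsto\{q(x)\}$.

\begin{definition}
Let $L$ be a semilattice with a chosen element $e$, let $m\geq1$, and let $R=L^m$.
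For $0\leq j\leq m$, let $\tau_j:R\to R$ keep the first $j$ coordinates and
replace the others by $e$. The \emph{depth $m$} structure is
\[ (\phi\bind f)(k)=\bigcup_{x\in\phi(k^f)}f(x)(k),\qquad
k^f(x)_j=\bigvee_{y\in f(x)(\tau_{j-1}k)}k(y)_j. \]
\end{definition}

In coordinate $j$, a player forecasts the later players as if they saw only the
first $j-1$ coordinates. (A monad that also separates forecasts from actual
choices, on pairs of a selection function and a quantifier, was described in
\cite{SC}.)

\begin{proposition}\label{prop:depth}
The depth $m$ structure is a monad structure and satisfies \textup{(C)}. If
$|L|\geq2$, the depth $1$ structure is not isomorphic to any structure satisfying
\textup{(D)}.
\end{proposition}

In particular (D) cannot be dropped from Theorem~\ref{thm:finite} when $|R|\geq2$.

\begin{theorem}\label{thm:rounds}
Let $L=\pf(\R^n)$ under union, with any $e$, and let $R=L^m$. For
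$k=(k_1,\dots,k_m):X_i\to R$, let $\hat\eps_i(k)=\bigcap_j\eps^s_i(k_j)$ if this
set is nonempty, and $\hat\eps_i(k)=X_i$ otherwise. For $q:\prod_iX_i\to\R^n$ put
$\hat q(x)=(\{q(x)\},\dots,\{q(x)\})$. Then in the depth $m$ structure
\[ (\hat\eps_1\otimes\dots\otimes\hat\eps_n)(\hat q)=C_m(), \]
the set of plays whose moves all survive $m$ stages.
\end{theorem}

\begin{proof}
Let $E_i=\hat\eps_i\otimes\dots\otimes\hat\eps_n$. We show by downward induction
on $i$ that, for all partial plays $p$ of length $i-1$ and all $j\leq m$, the set
$E_i(\tau_j\hat q(p,-))$ consists of the continuations that complete $p$ to a play
in $C_j(p)$. For the empty product $E_{n+1}$ this is trivial.

We have $E_i=\hat\eps_i\bind f$, where $f(x)(k)=\{x\}\times E_{i+1}(k(x,-))$. Put
$k=\tau_j\hat q(p,-)$. By the induction hypothesis, $k^f(x)_l=q[C_{l-1}(p,x)]$ for
$l\leq j$. The other coordinates of $k^f$ are constantly $e$ and reject nothing.
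Hence $\hat\eps_i(k^f)=S_0(p)\cap\dots\cap S_j(p)=S_j(p)$. Applying the induction
hypothesis to $f(x)(k)$ completes the step. The theorem is the case $i=1$, $j=m$.
\end{proof}

For $m=1$ the outcomes and the selection functions are exactly those of
\cite{BHZ}. The same players thus perform one stage of removal or all of them,
according to the monad structure used to compose them.

\section{Appendix: Proofs}

\begin{proof}[Proof of Proposition \ref{prop:translate}]
We first recover bind from the product. Since $F1$ has one element,
$\phi\bind\lambda x.\psi=\psi$. So the two projections send $\eps\otimes\delta$ to
$\eps$ and $\delta$. Given $f:X\to FY$, order $X$ and put
$\delta_f=\bigotimes_{x\in X}f(x)\in F(Y^X)$. Its $x$th projection is $f(x)$, so
\begin{equation}\label{eq:ev}
\phi\bind f=F(\mathrm{ev})(\phi\otimes\delta_f),
\end{equation}
where $\mathrm{ev}:X\times Y^X\to Y$ is evaluation.

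Fix a standard structure for comparison. In it the deterministic selection
functions form a copy of $\J_R$ and the constant ones form a copy of $\pf$. Each
of (D), (C) and (L) says that the given product agrees with the standard product
on the pairs concerned. Parts 1 and 2 now follow from \eqref{eq:ev} in one
direction and from the definition of $\otimes$ in the other.

For part 3, assume (L). By \eqref{eq:ev}, $\psi\bind t$ agrees with the standard
bind whenever all $t(y)$ are deterministic. Fix $k:Y\to R$ and $y_0\in Y$, and let
$t(y)\in FY$ select $y$ at $k$ and $y_0$ at all other contexts. Then $\psi\bind t$
selects $\psi(k)$ at $k$ and $\{y_0\}$ elsewhere. So $\psi\equiv_k\psi'$ if and
only if $\psi\bind t=\psi'\bind t$. By associativity, every operation respects
this relation.

Conversely, suppose that all operations respect all $\equiv_k$, and let $\delta$
be deterministic, with $\delta(q(x,-))=\{\sigma x\}$. Then
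$\delta\bind\lambda y.\eta(x,y)\equiv_q\eta(x,\sigma x)$. Hence
$(\eps\otimes\delta)(q)=F(\lambda x.(x,\sigma x))(\eps)(q)=\SP(q,\eps,\delta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
Throughout, (a) refers to Lemma~\ref{lem:values}. The context $h$ in (a) depends
only on the sets $f(x)(k)$, so it suffices to show that the operations $u$ respect
$\equiv_k$. They are symmetric, so we prove by induction on $m$ that
\[ \psi\equiv_k\psi'\quad\Longrightarrow\quad
u(\psi,\xi_1,\dots,\xi_m)\equiv_ku(\psi',\xi_1,\dots,\xi_m). \]
For $m=0$ we have $u(\psi)=\psi$. Let $m\geq1$. Call $(c;c_1,\dots,c_m)$
\emph{good} if the implication holds whenever $\psi$ has value $c$ and each
$\xi_j$ has value $c_j$ at $k$.

Given such a tuple and $r\in R$, take distinct variables $t,z,z',w,y_1,\dots,y_m$,
and let $h$ give them the outcomes $r,c,c,c_1,c_1,\dots,c_m$ respectively. Write
$\langle\psi,\psi'\rangle=\tst_r(t;\psi,\psi')$, so that
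$\langle\psi,\psi'\rangle\equiv_h\psi$, and put
\[ S=u(\langle z,z'\rangle,\vec y)(h). \]
Merging $z'$ with $z$ shows that $S$ consists of all the $y_j$ and a nonempty
subset of $\{z,z'\}$.

\underline{Reduction.} If $z'\notin S$ for every $r$, the tuple is good. To see
this, let $\psi,\psi',\xi_j\in FX$ have values $c,c,c_j$ at $k$. Since
$S=\{z,\vec y\}$, (a) gives, for each $x\in X$,
\[ u(\tst_{k(x)}(x;\psi,\psi'),\vec\xi\,)\equiv_ku(\psi,\vec\xi\,). \]
The first argument on the left again has value $c$. Repeating this for every $x$
gives $u(\tst_k(\vec x;\psi,\psi'),\vec\xi\,)\equiv_ku(\psi,\vec\xi\,)$. If
$\psi\equiv_k\psi'$, then $\tst_k(\vec x;\psi,\psi')=\psi'$ by \eqref{eq:test}, as
required.

\underline{The case $c=c_1$.} Let
$\Psi=u(\langle z,z'\rangle,\langle y_1,w\rangle,y_2,\dots,y_m)$. The renaming
$y_1\mapsto z$, $w\mapsto z'$ preserves outcomes and turns $\Psi$ into
$u(\langle z,z'\rangle,y_2,\dots,y_m)$. By the induction hypothesis this does not
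select $z'$ at $h$, so $z'\notin\Psi(h)$. Applying instead the renaming
$w\mapsto y_1$ to $\Psi$ gives $z'\notin S$. So tuples with $c=c_1$ are good.

\underline{The general case.} Suppose that $z'\in S$. If also $z\in S$, then (a)
gives
\[ u(\langle\psi,\psi'\rangle,\vec y)\equiv_hu(\psi,\psi',\vec y) \]
for all $\psi,\psi'$ of value $c$. The right side is symmetric in $\psi$ and
$\psi'$. Take $\psi=z$ and $\psi'=\langle z,z'\rangle$. Then
$\langle\psi,\psi'\rangle=\langle z,z'\rangle$ and $\langle\psi',\psi\rangle=z$,
so $S=\{z,\vec y\}$, a contradiction.

If $z\notin S$, then (a) gives
$u(\langle\psi,\psi'\rangle,\vec y)\equiv_hu(\psi',\vec y)$ for $\psi,\psi'$ of
value $c$. Taking $\psi=z$ and $\psi'=\langle z',w\rangle$ shows that
\[ S':=u(\langle z,w\rangle,\vec y)(h)=u(\langle z',w\rangle,\vec y)(h). \]
So $S'$ contains neither $z$ nor $z'$, and by Lemma~\ref{lem:tested} it does not
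contain $t$. Thus $S'\subseteq\{w,\vec y\}$. Let $f$ substitute
$\langle y_1,z'\rangle$, which has value $c_1$, for $w$ and fix the other
variables. By (a),
\[ u(\langle z,z'\rangle,\vec y)=u(\langle z,w\rangle,\vec y)\bind f
\equiv_hu_{S'}\bind f. \]
On the right we may replace the argument $\langle y_1,z'\rangle$, if it is
present, by $y_1$. This follows from the induction hypothesis if $|S'|\leq m$, and
from the goodness of $(c_1;c_1,\dots,c_m)$ otherwise. Hence
$S\subseteq\{\vec y\}$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iso}]
\underline{1.} A natural bijection preserves the sizes of the fibres of $Fp$, so
by \eqref{eq:fibre} it preserves every $N_a$. The constant $u_A\in FY$ is the only
element with $N_a=|R|^{|Y|}$ for $a\in A$ and $N_a=0$ for $a\notin A$.

\underline{2.} A semilattice isomorphism $\sigma$ gives the isomorphism
$\phi\mapsto\lambda k.\phi(\sigma\circ k)$ of standard structures. Conversely, let
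$\Phi$ be an isomorphism from the standard structure of $\vee$ to that of $\vee'$.
We may assume $|R|\geq2$. The set $R$ is an algebra for the second structure, with
$\phi$ acting by $h\mapsto\bigvee'h[\phi(h)]$. Through $\Phi$ it becomes an
algebra $\mathbf A$ for the first. By part 1, $u$ acts on $\mathbf A$ as $\vee'$.
The operation $\Phi^{-1}(\eq)$ sends $(a,a',b,c)$ to $b$ if $a=a'$ and to $c$
otherwise. So a congruence of $\mathbf A$ that identifies two distinct elements
identifies all elements.

In a standard structure, $\tst_r(a;-,-)$ is a rectangular band operation that
commutes with every operation. For $a\in\mathbf A$, lying in the same row of this
band is therefore a congruence, and so $\tst_r(a;-,-)$ is a projection. It is the
first projection for exactly one $r$, which we call $v(a)$. This follows from the
identities $\tst_r(a;\tst_s(a;b,c),c)=c$ for $r\neq s$, and
$\tst_{r_1}(a;b,\dots\tst_{r_N}(a;b,c)\dots)=b$, where $r_1,\dots,r_N$ lists $R$.

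For $\phi\in FX$, $h:X\to R$ and $s=\bigvee h[\phi(h)]$, the first structure
satisfies
\[ \tst_h(\vec a;\phi(\vec a),c)=\tst_h(\vec a;u_{\phi(h)}(\vec a),c),\qquad
\tst_h(\vec a;\tst_s(\phi(\vec a);b,c),b)=b. \]
For $\vec a$ in $\mathbf A$ and $h(x)=v(a_x)$, these say that
$\phi(\vec a)=u_{\phi(h)}(\vec a)$ and $v(\phi(\vec a))=s$. So the kernel of $v$
is a congruence, and $v$ is constant or injective. If it were constant, every
operation of $\mathbf A$ would be the join of a fixed set of its arguments, and
$\Phi^{-1}(\eq)$ is not. So $v$ is a bijection. Taking $\phi=u$ gives
$v(a\vee'b)=v(a)\vee v(b)$.

\underline{3.} Now let $X$ and $Y$ be arbitrary nonempty sets; the empty set plays
no role, as $F\emptyset=\emptyset$. Put $W=R\times\{0,1\}$. An element
$\psi\in FY$ is determined by its images under the maps $g:Y\to W$. Indeed, if $g$
pairs $k$ with the indicator function of $y$, then $y\in\psi(k)$ if and only if
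$Fg(\psi)$ selects $(k(y),1)$ at the projection $W\to R$.

Since $FW$ is finite, for any $f:X\to FY$ we can write $Fg\circ f=f'\circ e$,
where $e$ maps $X$ onto a finite set. Then, in any monad with functor $F$,
\begin{equation}\label{eq:reduce}
Fg(\phi\bind f)=Fe(\phi)\bind f',
\end{equation}
and the right side involves only finite sets. Comparing with a standard monad
shows that deterministic selection functions bind as in $\J_R$ on all sets. So
Step~1 in the proof of Theorem~\ref{thm:finite} applies to every $Y$, with
infinitary $\tst_k$ and $\cs$. The formula of Step~4 then extends $\Theta$ to a
natural transformation on all sets. On finite sets it carries the standard bind
$\bind'$ to $\bind$, so by \eqref{eq:reduce} it does so on all sets. Some positive
power of $\Theta$ is the identity on the finite set $FW$, and hence by naturality
on every $FY$. So $\Theta$ is invertible.
\end{proof}

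\begin{proof}[Proof of Proposition \ref{prop:depth}]
We have $k^{\eta\circ g}=k\circ g$, from which the unit laws and the action on
maps follow. Condition (C) is immediate. For associativity, first note that
\[ (\tau_ik)^f=\tau_i(k^f), \]
because $\tau_{j-1}\tau_i=\tau_{j-1}$ for $j\leq i$, while for $j>i$ both sides
have $j$th coordinate $e$. Let $f:X\to FY$ and $g:Y\to FZ$, and write
$(f;g)(x)=f(x)\bind g$. Then
\[ k^{f;g}(x)_j
=\bigvee_{y\in f(x)((\tau_{j-1}k)^g)}\ \bigvee_{z\in g(y)(\tau_{j-1}k)}k(z)_j
=\bigvee_{y\in f(x)(\tau_{j-1}(k^g))}k^g(y)_j
=(k^g)^f(x)_j. \]
So both $((\phi\bind f)\bind g)(k)$ and $(\phi\bind(f;g))(k)$ are the union of the
sets $g(y)(k)$ over $x\in\phi((k^g)^f)$ and $y\in f(x)(k^g)$.

Now let $m=1$. For a ternary operation $\phi$, define $z_0=x$ and
$z_{i+1}=\phi(x,y,z_i)$ in $F\{x,y\}$. At the constant context $e$, the set
$z_{i+1}(e)$ is the union of a fixed choice among $\{x\}$, $\{y\}$ and $z_i(e)$.
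Such a map of $z_i(e)$ is idempotent, so $z_1(e)=z_2(e)$. For any $k$, therefore,
$\phi$ receives the same context in the computations of $z_2(k)$ and $z_3(k)$, and
idempotence gives $z_2(k)=z_3(k)$. So $z_2=z_3$ for every $\phi$, a property that
isomorphisms preserve. Under (D), however, take $\phi(x,y,z)=\eq(z,x;y,x)$. At a
context with $k(x)\neq k(y)$ the $z_i$ alternately select $x$ and $y$, so
$z_2\neq z_3$.
\end{proof}

\end{document}
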